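# When Averaging and Count Reset Hurt Exact Bayesian Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated measurements can degrade tabular foundation models. Two remedies reduce the damage in experiments: averaging the readings at each site, and resetting the model's row count to the number of sites. How much can either guarantee? We study their worst case over priors under exact inference, with $r\ge2$ independent Gaussian readings at each of $m$ sites and count reset modelled as likelihood tempering.

With known noise variance the remedies coincide. We determine their worst-case error at the measured sites, up to universal constants, for every $m\ge2$, $r$ and one-reading error $\varepsilon$. In units of the noise variance, the best bound independent of $m$ has order $\sqrt\varepsilon$. For $e^{-m^{1/3}}\le\varepsilon\le(\log m/m)^{2/3}$, the error can grow by a factor of order $(m/\log m)^{1/3}$, and no more. At a fresh input, the factor is exponential in $m$ for fixed $r$.

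An unknown, task-independent variance separates the remedies. For every variance prior with bounded support, we construct task priors on which one reading has exponentially small fresh-input error, while every row count of at least $m$ fails, even if an oracle chooses it. Averaging loses at most a factor $r^a$ when the variance has density $as^{a-1}$ on $(0,1)$, and this factor is sharp at fresh inputs.

## 1 Introduction

A prior-data fitted network is trained to approximate Bayesian prediction from independent and identically distributed (IID) rows (Müller et al., 2022). Experiments that take several readings at the same input violate this sampling scheme. Liu et al. (2026) show that entering such readings as separate rows often makes tabular foundation models (TFMs) worse away from the measured sites. Their statistical explanation is that the IID posterior counts each site's covariates too often. That cost vanishes when the prior does not couple covariates to responses.

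They also test two remedies. Averaging lowers median error relative to one reading for all six models on their default designs. Resetting TabPFN-v3's row count keeps median error below the one-reading level throughout their Table 1. They prove no risk bound for either remedy, and identify the link between protocol mismatch and count interventions as future work. We ask:

> *If inference is exact, how much worse than one reading can averaging or count reset be?*

We first settle the question at the measured sites for known noise variance (Section 3). The worst case follows a square-root law in the one-reading error, then a cube-root law in the number of sites, and reaches a factor $m/\log m$ when the one-reading error is extremely small. The extremal priors need no coupling. On these priors the unmodified IID posterior is optimal, so the remedies cause all of the harm.

This is a problem of mismatched estimation, in which a Bayes denoiser receives cleaner data than it expects. Verdú (2010) relates the cost of a wrong prior, integrated over noise levels, to relative entropy, and Chen (2023) bounds the risk under a wrong scalar prior. Pourkamali and Macris (2021) and Barbier et al. (2022) compute mismatched errors in particular matrix models. Weiss et al. (2023) give general divergence bounds, but a direct change of measure here costs $r^{m/2}$. Guarantees for tempered posteriors use prior mass as their benchmark (Zhang, 2006; Bhattacharya et al., 2019). We know of no earlier sharp comparison, over all priors, with the Bayes error at the assumed noise level.

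We then turn to fresh inputs and unknown variance. No tuning of the row count between $m$ and infinity gives a guarantee independent of the problem size (Section 4). For averaging, such a guarantee holds under power-law variance priors and fails, given enough readings, under bounded priors with a noise floor (Section 5).

## 2 Setup and Exact Versions of the Remedies

**Observation protocol and errors.** A task drawn from a prior $\Pi$ specifies a function $F$ and the law of the sites $X_1,\dots,X_m$. Write $T=(F(X_i))_{i\le m}$, and let $G=F(x_*)$ at an externally fixed query. Both have finite second moments. The readings are

$$Y_{ij}=T_i+\sqrt S\,\epsilon_{ij},\qquad j=1,\dots,r,$$

with independent standard Gaussian errors. The variance $S>0$ has prior $\rho$ and is independent of the task, sites and errors. The measured-site and fresh-input errors are

$$\mathcal E=m^{-1}\mathbb E\|\widehat T-T\|^2,\qquad R=\mathbb E(\widehat G-G)^2 ,$$

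averaged over the priors and the data. All predictions are posterior means.

We call a prior *uncoupled* if the sites are fixed externally. Polynomial interpolation realizes any law of $(T,G)$ by an uncoupled prior.

**Three tables and a count input.** Following Liu et al., *Single* applies the one-reading Bayes rule to the first readings, *Mean* applies it to the site means $\bar Y$, and *Expanded* treats all $mr$ rows as IID.

The IID log likelihood is the row count times an average over rows. We model a count intervention by replacing that count with $\beta m$ and retaining the average. Let $L_X$ be the likelihood of the sites and $L_Y$ that of all readings. The resulting posterior is

$$\Pi_\beta\ \propto\ (\Pi\otimes\rho)\,L_X^{\beta}\,L_Y^{\beta/r}.\tag{1}$$

Expanded is $\beta=r$, and *Reset* is $\beta=1$. On exact copies Reset reproduces Single, as the combined control of Liu et al. does numerically. Such powers are also used to adjust composite likelihoods (Ribatet et al., 2012). Equation (1) is an idealization, and we do not claim that a trained network computes it.

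**Known variance makes the remedies coincide.** With $W=\sum_{ij}(Y_{ij}-\bar Y_i)^2$,

$$L_Y^{1/r}\propto S^{-m/2}\exp\left\{-\frac{\|\bar Y-T\|^2+W/r}{2S}\right\}.\tag{2}$$

When $S$ is known, $W$ cancels and Reset equals Mean. We then take $S=1$, and write $\mathcal E_1$ for Single's error and $\mathcal E_r$ for the common error of the remedies. Always $\mathcal E_1\le1$.

## 3 Harm at Measured Sites Has a Sharp Limit

For $0<\varepsilon\le1$, define the worst-case factor

$$\Gamma_{m,r}(\varepsilon)=\sup\{\mathcal E_r/\varepsilon:\ \text{priors with }\mathcal E_1\le\varepsilon\}.$$

Put $\ell=\log m$, $\eta=\log(1/\varepsilon)$ and

$$Q=\Big(\frac m\ell\Big)^{1/3}+\Big(\frac{\sqrt{m\eta}+\eta}{\ell}\Big)^{1/2},\qquad
\Lambda=\min\Big\{\varepsilon^{-1/2},\ Q,\ \frac m\ell\Big\}.$$

**Theorem 1 (Worst case at measured sites).** *Let $S=1$. There are universal constants $c,C>0$ such that, for all $m\ge2$, $r\ge2$ and $0<\varepsilon\le1$,*

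$$c\Lambda\le\Gamma_{m,r}(\varepsilon)\le C\Lambda .$$

*The lower bound holds already for uncoupled priors. Moreover, every prior satisfies*

$$\mathcal E_r\le2\sqrt{\mathcal E_1}+2\mathcal E_1.\tag{3}$$

Appendix A contains the proof. The order does not depend on $r$, so two readings already attain it. Three ranges are of particular interest.

| One-reading error | Order of the worst-case factor |
|---|---|
| $(\log m/m)^{2/3}\le\varepsilon\le1$ | $\varepsilon^{-1/2}$ |
| $e^{-m^{1/3}}\le\varepsilon\le(\log m/m)^{2/3}$ | $(m/\log m)^{1/3}$ |
| $\varepsilon\downarrow0$ | $m/\log m$ |

**Where the cube root comes from.** In the construction, $T$ is either zero, or a codeword of squared norm $D$ together with mild Gaussian variation at $k$ further sites. Single identifies the codeword and pays total error of order $k$. After averaging, those $k$ sites vary less than the rule expects of pure noise. This moves the log odds toward zero by order $k$. If that shift reverses the decision, the entire codeword is lost, at cost $D$.

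Informally, decoding needs a log-odds margin of order $\sqrt{D\log(D/k)}+D^2/m$. These terms are the dispersion and bandwidth penalties of Gaussian channel coding (cf. Polyanskiy et al., 2010). Setting $k$ equal to this margin and maximizing $D/k$ gives $(m/\log m)^{1/3}$. Our upper bound shows that both restrictions apply to every prior. The construction uses random coding (Shannon, 1957), a known source of abrupt changes in Bayes error (Merhav et al., 2010).

**Known variance is needed.** By (3), a vanishing one-reading error forces a vanishing error after reset. A small amount of uncertainty about the variance can destroy this implication.

**Proposition 1 (Reset can discard the whole signal).** *Fix $r\ge2$, and let $S=2$ with probability $1/m$ and $S=1$ otherwise. There are uncoupled priors, indexed by $m$, for which*

$$\mathcal E_{\rm single}\to0,\qquad\liminf_{m\to\infty}\mathcal E_{\rm reset}\ge1 .$$

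The proof, in Appendix A.5, shows that Reset attributes the signal to noise and predicts nearly zero.

## 4 Tuning the Count Does Not Protect Fresh Inputs

One might hope to combine the advantages of Expanded and Reset by learning a count for each table. Let $\widehat G_\beta$ be the prediction from (1). The next bound allows $\beta$ to depend on both the data and the true task.

**Theorem 2 (Failure of every count).** *Let $\rho$ have bounded support, scaled so that its maximum is $1$, and put $\rho_*=\rho([0.99,1])>0$. For every $k\ge k_0(\rho)$ and $m\ge200k$, there is a prior with $|G|\le1$ such that, for all $r\ge2$,*

$$R_{\rm single}\le e^{-ck},\qquad
\mathbb E\inf_{\beta\ge1}(\widehat G_\beta-G)^2\ge\rho_*/5 .$$

*Here $c>0$ is universal. Each site has one fixed coordinate and $k$ sampled features on which $F$ does not depend. For Reset alone, the same bounds hold with an uncoupled prior.*

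The target combines two task bits, and one reading reveals both with high probability. Small counts erase the evidence for the first bit, which lies in the responses. Large counts mistake covariate noise for evidence about the second. The second mechanism is a vector version of the Gaussian cue of Liu et al. (Appendix B.3 there). Our proof is in Appendix B.1.

## 5 The Variance Prior Controls Harm from Averaging

Mean hides the within-site scatter, so its input looks like one reading with variance $S/r$. What matters is how much weight the prior gives to such variances.

**Theorem 3 (Averaging with and without a noise floor).** *Let $r\ge2$.*

*(a) If $\rho$ has density $as^{a-1}$ on $(0,1)$, with $a>0$, then for every $m$ and every task prior,*

$$R_{\rm mean}\le r^aR_{\rm single},\qquad\mathcal E_{\rm mean}\le r^a\mathcal E_{\rm single}.$$

*The supremum of $R_{\rm mean}/R_{\rm single}$ over $m$ and uncoupled priors equals $r^a$.*

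*(b) If $\rho$ is supported in $[s_0,1]$, with $s_0>0$ and $r\ge2/s_0$, then for all large $m$ some uncoupled prior with $G\in\{0,1\}$ has*

$$R_{\rm single}\le e^{-c(s_0)m},\qquad R_{\rm mean}\ge1/3,$$

*where $c(s_0)>0$.*

The proof is in Appendix B.2. For known variance, the density of $\mathcal N(0,I/r)$ is at most $r^{m/2}$ times that of $\mathcal N(0,I)$. With part (b), this places the worst fresh-input factor between $e^{cm}$ and $r^{m/2}$ for large $m$.

Part (a) and Theorem 2 also separate the remedies. Under a power-law variance prior and for fixed $r$, the same task prior gives Mean exponentially small error and defeats every count $\beta m\ge m$.

## 6 Discussion

**Interpretation.** Reset counts the covariates correctly but overstates the noise in the site means. Our examples show that this can produce confident mistakes. With known variance, the worst-case factor is polynomial at measured sites and exponential at fresh inputs. This parallels the contrast between the two kinds of location in the experiments of Liu et al.

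**Design implications.** Pretraining on arbitrarily low noise levels can give averaging a guarantee. Two variance priors in the numerical studies of Liu et al. illustrate the difference. Under $\mathrm{Uniform}(0,1)$ the worst fresh-input factor is exactly $r$, whereas under $\mathrm{Uniform}(\nu/2,3\nu/2)$ it is unbounded once $r\ge6$. Averaging the $r$ separate one-reading *predictions*, in the spirit of Hoffman et al. (2001), never harms, by Jensen's inequality.

**Future directions.** Our examples use constructed priors and many sites, so they limit general guarantees without predicting the error of a particular TFM. We have not determined the exact fresh-input exponent, or the worst measured-site factor for Reset under a given nondegenerate variance prior.

## Appendix A Proofs for Measured Sites

Write $\gamma_u$ for the $\mathcal N(0,uI)$ density in the relevant dimension. We use two standard facts (Boucheron et al., 2013).

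- Gaussian Poincaré inequality: $\operatorname{Var}f(Z)\le s\,\mathbb E\|\nabla f(Z)\|^2$ for smooth $f$ and $Z\sim\mathcal N(0,sI)$.
- Chi-square tails: $\Pr(|\chi_n^2/n-1|\ge x)\le2e^{-nx^2/8}$ for $0<x\le1$.

### A.1 Two inequalities at a fixed signal

Condition on the sites, and let $\pi$ be the conditional law of $T$. Single and Reset both use this law. The bounds below have constants independent of $\pi$, so they can be averaged over sites before any parameter is optimized.

Let $\pi_y$ be the posterior for observation $y$ under unit noise, and $g(y)$ its mean. Put $s=1/r\le1/2$ and $N=Z+Z'$, where $Z\sim\mathcal N(0,sI)$ and $Z'\sim\mathcal N(0,(1-s)I)$ are independent. For fixed $t\in\mathbb R^m$, define

$$\phi(z)=\log\int\exp\{\langle z,u-t\rangle-\|u-t\|^2/2\}\,\pi(du).$$

This function is smooth and convex. Its gradient is $g(t+z)-t$, and its Hessian is the covariance of $\pi_{t+z}$. It lies between an affine function and $\|z\|^2/2$, so its gradient grows at most linearly. Set

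$$M_t=\mathbb E\|\nabla\phi(N)\|^2,\qquad\bar M_t=\mathbb E\|\nabla\phi(Z)\|^2,\qquad V_t=\mathbb E\langle N,\nabla\phi(N)\rangle .$$

Gaussian integration by parts identifies $V_t$ with the expected trace of the posterior covariance. With Cauchy–Schwarz, this gives

$$\mathbb EM_T=\mathbb EV_T=m\mathcal E_1,\qquad\mathbb E\bar M_T=m\mathcal E_r,\qquad0\le V_t\le\sqrt{mM_t}.\tag{4}$$

The function $x\mapsto\mathbb E\phi(xN)$ is even and convex, with derivative $V_t$ at $1$. Hence

$$0\le\mathbb E\phi(N)-\mathbb E\phi(Z)\le(1-\sqrt s)V_t,\qquad\mathbb E\langle Z,\nabla\phi(Z)\rangle\le\sqrt s\,V_t.\tag{5}$$

**Lemma 1 (Fluctuation bound).** *For every $t$,*

$$\bar M_t\le16V_t^2/\ell+4e^7m^{1/4}M_t .$$

*Proof.* Put $\sigma_Z=\sqrt{1-s}\,\|\nabla\phi(Z)\|$ and $d_Z=\mathbb E\phi(N)-\phi(Z)$. The tangent inequality at $Z$ gives

$$\phi(N)-\mathbb E\phi(N)\ge\sigma_Z\xi-d_Z,$$

where $\xi$ is standard normal given $Z$. For $x>0$, let

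$$\psi(x)=\mathbb E(\xi-x)_+^2\ge\Pr(x+1\le\xi\le x+2)\ge e^{-x^2-5}.$$

If $d_Z\le x\sigma_Z$, then $\mathbb E[\{\phi(N)-\mathbb E\phi(N)\}^2\mid Z]\ge\sigma_Z^2\psi(x)$. Otherwise $\sigma_Z^2\le d_Z^2/x^2$. Adding the two cases,

$$(1-s)\bar M_t\le\frac{\operatorname{Var}\phi(N)}{\psi(x)}+\frac{\mathbb Ed_Z^2}{x^2}\le\frac{M_t}{\psi(x)}+\frac{V_t^2+s\bar M_t}{x^2}.$$

The last step uses (5) and the Poincaré inequality for both $N$ and $Z$. Choose $x^2=2+\ell/4$, for which $1-s-s/x^2\ge1/4$, and rearrange. ∎

**Lemma 2 (Information bound).** *Let $p_u=\pi*\gamma_u$. For $\tau>0$, put*

$$\zeta_t=\mathbb E\log\frac{p_{1+\tau}(t+N)}{p_1(t+N)}.$$

*Then $\mathbb Ee^{\zeta_T}\le1$, and for every $t$,*

$$\bar M_t\le2(1+1/\tau)(V_t+\zeta_t)+m\tau/2 .$$

*Proof.* The first claim follows from Jensen's inequality, since $T+N$ has density $p_1$. With $\lambda=\tau/(1+\tau)$,

$$\frac{p_{1+\tau}(y)}{p_1(y)}=(1-\lambda)^{m/2}\int e^{\lambda\|y-u\|^2/2}\,\pi_y(du).$$

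Take $y=t+N$, change measure to $\pi_{t+Z}$, and apply Jensen's inequality to the logarithm and then to the squared norm. This Donsker–Varadhan step yields

$$\log\frac{p_{1+\tau}(y)}{p_1(y)}\ge\frac m2\log(1-\lambda)+\frac\lambda2\|N-\nabla\phi(Z)\|^2-\mathrm{KL}(\pi_{t+Z}\|\pi_{t+N}).$$

The divergence equals $\phi(N)-\phi(Z)-\langle\nabla\phi(Z),Z'\rangle$. By (5), its mean is at most $(1-\sqrt s)V_t$, and

$$\mathbb E\|N-\nabla\phi(Z)\|^2\ge m+\bar M_t-2\sqrt s\,V_t .$$

Since $\log(1-\lambda)+\lambda\ge-\lambda\tau/2$, we obtain $\zeta_t\ge\lambda\bar M_t/2-V_t-m\lambda\tau/4$. ∎

### A.2 Upper bounds in Theorem 1

Because $\mathbb E\zeta_T\le0$, Lemma 2 gives $\mathcal E_r\le2(1+1/\tau)\mathcal E_1+\tau/2$. Optimizing $\tau$ proves (3), and hence $\Gamma_{m,r}(\varepsilon)\le4\varepsilon^{-1/2}$. Lemma 1 and (4) give $\Gamma_{m,r}(\varepsilon)\le Cm/\ell$.

For the remaining bound, put $v_0=Q\ell$ and $\tau=\sqrt{(v_0+\eta)/m}$. The definition of $Q$ implies $Q\ge1$ and

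$$\frac1\tau\le\sqrt{\frac m{v_0}}\le Q,\qquad\Big(1+\frac1\tau\Big)\eta\le\eta+\sqrt{m\eta}\le Qv_0,\qquad m\tau\le2Qv_0 .$$

If $V_t>v_0$, Lemma 2 and $\zeta_t\le\eta+(\zeta_t-\eta)_+$ give

$$\bar M_t\le7QV_t+4Q(\zeta_t-\eta)_+ .$$

If $V_t\le v_0$, Lemma 1 gives $\bar M_t\le16QV_t+CQM_t$. Finally, $\mathbb E(\zeta_T-\eta)_+\le\mathbb Ee^{\zeta_T-\eta}\le\varepsilon$. Averaging with (4) proves $\mathcal E_r\le CQ\varepsilon$ whenever $\mathcal E_1\le\varepsilon$. ∎

### A.3 A code that is lost after averaging

**Lemma 3.** *There is a universal $A\ge1$ with the following property. Let $q\ge4$, and let $k$ be an integer with $Aq\log q\le k\le m/2$. Put $D=qk$ and $\kappa=k/200$. Suppose $\log2\le b\le D/2-4\kappa$, and either $b=D/2-4\kappa$ or*

$$D^2/m\le b+\kappa/2.\tag{6}$$

*Then, for each $r\ge2$, some uncoupled prior satisfies*

$$m\mathcal E_1\le e^{-b}k/2,\qquad m\mathcal E_r\ge e^{-b}D/8 .$$

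*Proof.* **Construction.** Put $n=m-k$, $w=e^{-b}\le1/2$ and $K=\lfloor we^{D/2-4\kappa}\rfloor\ge1$. Draw $c_1,\dots,c_K\in\mathbb R^n$ with independent, equiprobable entries $\pm\sqrt{D/n}$, and set $c_0=0$.

With probability $1-w$, take label $J=0$ and $T=0$. Otherwise take $J$ uniform on $\{1,\dots,K\}$ and $T=(c_J,T'')$, with independent $T''\sim\mathcal N(0,I_k/4)$.

At an input $y=(y',y'')$, the unit-noise posterior gives unnormalized weight $1-w$ to label $0$ and $\alpha_j\Xi$ to label $j\ge1$, where

$$\alpha_j=\frac wKe^{\langle c_j,y'\rangle-D/2},\qquad\log\Xi=\frac{\|y''\|^2}{10}-\frac k2\log\frac54 .$$

**Three estimates.** Condition on $J\ne0$, and let the actual noise variance be $u\in\{1,1/r\}$. Write $y'=c_J+z$. Each estimate below fails with probability at most $Ce^{-ck/q}$ over the code and the data.

(i) We have $|\langle c_J,z\rangle|\le\kappa/2$, except with probability $2e^{-\kappa^2/(8D)}$. The definition of $K$ then gives

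$$e^{3\kappa}\le\alpha_J\le2e^{5\kappa}.$$

(ii) The sum $O=\sum_{j\ne0,J}\alpha_j$ is at most $e^{2\kappa}$. This is trivial if $K=1$. Otherwise (6) holds, which forces $D\le m/2\le n$. Thus $\|z\|^2\le n(1+\kappa/D)$, except with probability $2e^{-\kappa^2/(8D)}$. On this event and that of (i), the inequality $\cosh x\le e^{x^2/2}$ gives

$$\mathbb E[O\mid J,c_J,z]\le w\exp\Big\{\frac D{2n}\|y'\|^2-\frac D2\Big\}\le e^{-b+D^2/m+\kappa}\le e^{3\kappa/2}.$$

Markov's inequality proves the estimate.

(iii) Since $\|y''\|^2\sim(1/4+u)\chi_k^2$, the event $0.9k\le\chi_k^2\le1.08k$ gives

$$\Xi\ge1\quad\text{if }u=1,\qquad\Xi\le e^{-6\kappa}\quad\text{if }u=1/r .$$

On these events, Single's posterior odds against the true label are at most $(1+e^{2\kappa})e^{-3\kappa}\le2e^{-\kappa}$. After averaging, the odds against label $0$ are at most $6e^{-\kappa}$.

**Fixing the code.** Let $\tilde J$ be a draw from Single's posterior. For a given code, put $\delta_1=\Pr(\tilde J\ne J\mid J\ne0)$. Let $\delta_2$ be the probability, given $J\ne0$, that Mean assigns label $0$ mass less than $1/2$. For $A$ large, the average of $\delta_1+\delta_2$ over codes is at most $Ce^{-ck/q}\le1/(16q)$. Fix a code meeting this bound.

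**Errors.** The labels $J$ and $\tilde J$ are conditionally IID given Single's data. Therefore $\Pr(J\ne\tilde J)\le2w\delta_1$, and Single's total error on the first block is

$$\tfrac12\mathbb E\|c_J-c_{\tilde J}\|^2\le4Dw\delta_1\le wk/4 .$$

On the second block, it is at most the error $wk/4$ of predicting zero.

If $J\ne0$ and label $0$ has posterior mass at least $1/2$, the predicted first block has norm at most $\sqrt D/2$. Hence $m\mathcal E_r\ge w(1-\delta_2)D/4\ge wD/8$. ∎

### A.4 Lower bound in Theorem 1

Put $q=c_0\Lambda$, where $c_0>0$ is a sufficiently small universal constant. We show that $\Gamma_{m,r}(\varepsilon)\ge q/16$.

The prior $T\sim\mathcal N(0,\varepsilon I)$ has $\mathcal E_1\le\varepsilon$ and $\mathcal E_r\ge\varepsilon/(1+\varepsilon)^2\ge\varepsilon/4$. This covers $q<4$. Assume $q\ge4$. Then $m/\ell\ge4/c_0$, so decreasing $c_0$ makes $m$ as large as needed.

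**Parameters.** Choose

$$k=\lceil\max\{Aq\ell,m\varepsilon\}\rceil,\qquad b=\min\Big\{\log\frac{2k}{m\varepsilon},\ \frac D2-4\kappa\Big\},$$

with $D,\kappa$ as in Lemma 3. The bounds $q\le c_0m/\ell$ and $\varepsilon\le c_0^2/q^2$ give $Aq\log q\le k\le m/2$. Also $b\ge\log2$. It remains to verify (6) when $b<D/2-4\kappa$.

If $m\varepsilon\ge Aq\ell$, then $k\le2m\varepsilon$, and

$$D^2/m\le2q^2\varepsilon k\le2c_0^2k\le\kappa/2 .$$

Otherwise $k\le2Aq\ell$. If the first summand of $Q$ is at least the second, then $q\le2c_0(m/\ell)^{1/3}$, and

$$D^2/m\le2Aq^3\ell k/m\le16Ac_0^3k\le\kappa/2 .$$

If the second summand is larger, then

$$D\le2Aq^2\ell\le8Ac_0^2(\sqrt{m\eta}+\eta)\le(\sqrt{m\eta}+\eta)/4.\tag{7}$$

In this case $\sqrt{m\eta}+\eta>m^{2/3}\ell^{1/3}$, which forces $\eta\ge2\ell$ for large $m$. Thus $b\ge\eta-\ell\ge\eta/2$. Since $b<D/2$, we have $\eta<D$, so (7) implies $\eta\le m$. Applying (7) again gives $D^2/m\le\eta/4\le b$.

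**Scaling the error.** Let $\pi$ be the prior from Lemma 3, with posterior mean $g$. Put $\omega=m\varepsilon e^b/(2k)\le1$, and consider $\omega\pi+(1-\omega)\delta_{xe_1}$ as $x\to\infty$. Its posterior mean converges pointwise to $g$. Fatou's lemma gives

$$\liminf_x\mathcal E_r\ge\omega\,\mathcal E_r(\pi)\ge q\varepsilon/16 .$$

To bound Single, use the estimator that returns $xe_1$ when $y_1>x/2$ and $g(y)$ otherwise. It selects the wrong mixture component with probability $e^{-\Omega(x^2)}$, while the second moment of its loss grows polynomially in $x$. Hence

$$\limsup_x\mathcal E_1\le\omega\,\mathcal E_1(\pi)\le\varepsilon/4 .$$

These priors are admissible in the definition of $\Gamma_{m,r}(\varepsilon)$ for all large $x$. ∎

### A.5 Proof of Proposition 1

Put $s=1/r$, $k=\lceil m^{3/4}\rceil$, $n=m-k$ and $K=\lfloor2^{n/2}e^{-k/16}\rfloor$. Draw independent codewords $c_1,\dots,c_K\sim\mathcal N(0,I_n)$. Take $T=0$ with probability $1/m$. Otherwise take $T=(c_J,T'')$, with $J$ uniform and $T''\sim\mathcal N(0,I_k)$. Probabilities initially include the code. With probability tending to one, $S=1$ and $T\ne0$, and $\|T\|^2/m\to1$ in probability.

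**Single.** Let $y'$ be the first $n$ one-reading responses. Select the first $j$ with

$$\gamma_1(y'-c_j)/\gamma_2(y')\ge Ke^{k/32}.$$

For $j=J$, the log ratio is $(n/2)\log2+O_P(\sqrt m)$, so it passes with probability tending to one. Each other ratio has conditional mean one, so some other codeword passes with probability at most $e^{-k/32}$.

Predict $(c_j,0)$, or zero if no codeword passes or $\|c_j\|^2>2m$. The loss divided by $m$ tends to zero in probability and has bounded second moment. Thus the code average of $\mathcal E_{\rm single}$ tends to zero.

**Reset.** By (2), a candidate $(t,S')$ has likelihood $\gamma_{S'}(\bar Y-t)e^{-W/(2rS')}$. Up to $O_P(\sqrt m)$,

$$W/r=m(1-s),\quad\|\bar Y\|^2=m(1+s),\quad\|\bar Y'-c_J\|^2=ns,\quad\|\bar Y''\|^2=k(1+s).$$

Averaging over the wrong codewords bounds their expected total weight at $S'$ by $\gamma_{1+S'}(\bar Y)e^{-W/(2rS')}$. By Markov's inequality, the actual weight exceeds $m$ times this bound with probability at most $1/m$. We obtain the following upper bounds on the log posterior odds relative to $(T,S')=(0,2)$, up to $O_P(\sqrt m)$.

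| Candidates | Upper bound on log odds |
|---|---|
| true codeword, $S'=1$ | $k/16-k(1-s)/4$ |
| true codeword, $S'=2$ | $-m(\tfrac12\log2-\tfrac14)+O(k)$ |
| wrong codewords, $S'=1$ | $-m(1-s)/4$ |
| wrong codewords, $S'=2$ | $-m\{\tfrac12\log\tfrac32-(1+s)/12\}$ |

Since $s\le1/2$, every entry is at most $-k/16$ for large $m$. The posterior mass of $T\ne0$ therefore vanishes in probability.

Given any label and variance, the posterior mean has norm at most $\max_j\|c_j\|+\|\bar Y''\|$. This is $O_P(\sqrt m)$ because $\log K\le m$. Hence $\|\widehat T\|=o_P(\sqrt m)$, and $\|\widehat T-T\|^2/m\to1$ in probability.

The code average of $\mathcal E_{\rm single}+\mathbb E(1-\|\widehat T-T\|^2/m)_+$ thus tends to zero. For each $m$, fix a code that does no worse than this average. ∎

## Appendix B Proofs for Fresh Inputs

For $y\in\mathbb R^k$ with $\|y\|^2=x$, write

$$B(x,u)=\log\frac{\gamma_{u+v}(y)}{\gamma_u(y)}=\frac{xv}{2u(u+v)}-\frac k2\log\Big(1+\frac vu\Big).$$

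The inequalities $z/(1+z)\le\log(1+z)\le z$ give

$$\frac v{2u}\Big(\frac x{u+v}-k\Big)\le B(x,u)\le\frac v{2(u+v)}\Big(\frac xu-k\Big).\tag{8}$$

### B.1 Proof of Theorem 2

**Construction.** Let $v=1/10$, and let $H,H'$ be independent fair bits. Given these bits, draw independently

$$(T_1,\dots,T_k)\sim\mathcal N(0,vHI_k),\qquad\mu\sim\mathcal N(0,vH'I_k).$$

Set $T_i=0$ for $i>k$, and $G=H-H'$. Site $i$ is $(i,U_i)$, with independent $U_i\sim\mathcal N(\mu/\sqrt m,I_k)$. Let $F$ be the polynomial in the first coordinate that takes value $T_i$ at $i$ and $G$ at the query coordinate $0$.

With $U=m^{-1/2}\sum_iU_i$, we have $L_X\propto\gamma_1(U-\mu)$. Every posterior (1) therefore factorizes between $(H,T,S)$ and $(H',\mu)$.

**Single.** Estimate $H'$ by testing $\|U\|^2>1.05k$. Estimate $H$ by testing

$$\sum_{i\le k}Y_{i1}^2>1.05\sum_{k<i\le2k}Y_{i1}^2 .$$

Each test separates a variance ratio of $1$ from a ratio of at least $1.1$. Its error probability is at most $Ce^{-ck}$, uniformly over $S\le1$. Since Single is the Bayes rule for these data, the first bound follows.

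**A typical event.** Condition on $H=1$, $H'=0$ and $S\ge0.99$. This event has probability $\rho_*/4$, and on it $G=1$. As $k\to\infty$, Chebyshev's inequality shows that, with conditional probability tending to one uniformly in $m\ge200k$ and $r\ge2$,

$$\|U\|^2\ge0.95k,\qquad\bar\Sigma:=\sum_{i\le k}\bar Y_i^2\le0.62k,$$

$$\Sigma_0:=\frac1r\sum_{i>k}\sum_jY_{ij}^2\ge0.98m,\qquad\Sigma_1:=\frac1r\sum_{i\le k}\sum_jY_{ij}^2\le1.2k .$$

Indeed, given $S$, each is a sum of independent terms of bounded variance. Their means are respectively $k$, at most $0.6k$, at least $0.985m$, and at most $1.1k$. The remaining argument is deterministic on this event.

**Counts $\beta\ge5/4$.** The log odds of $H'=1$ equal $B(\|U\|^2,1/\beta)$, which is at least $k/288$ by (8). Hence $\widehat G_\beta\le e^{-k/288}$.

**Counts $1\le\beta\le5/4$.** Given a candidate variance $S'\in[0.8,1]$, the log odds of $H=1$ equal $B(\bar\Sigma,S'/\beta)$. Since $0.64\le S'/\beta\le1$, (8) bounds them by $-k/704$.

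Next compare any $(T,S')$ in the prior support with $S'<0.8$ against any $(0,S'')$ with $S''\in[0.99,1]$. Put $x=S''/S'\ge1.2375$. By (2), their tempered log likelihood ratio is at most

$$\frac\beta2\Big[m\log x-\frac{\Sigma_0}{S''}(x-1)+\frac{\Sigma_1}{S''}\Big]
\le\frac\beta2\big[m\{\log x-0.98(x-1)\}+1.22k\big]\le-\frac m{200}.$$

Here $\log x-0.98(x-1)\le-0.019$ throughout the stated range. The comparison set has prior mass $\rho_*/2$, so the posterior mass of $S'<0.8$ is at most $2e^{-k}/\rho_*$. Therefore

$$\widehat G_\beta\le e^{-k/704}+2e^{-k}/\rho_* .$$

Together, the two ranges give $\sup_{\beta\ge1}\widehat G_\beta\le o(1)$ while $G=1$, on an event of probability $(1-o(1))\rho_*/4$. This proves the second bound.

For the final assertion, delete the sampled features, put $G=H$, and use the case $\beta=1$. ∎

### B.2 Proof of Theorem 3

**Part (a).** Mean's input is distributed as one reading with variance $S/r$. This variance has density $r^aas^{a-1}\mathbf 1\{s<1/r\}\le r^a\rho(s)$. Integrating the nonnegative conditional error of the one-reading rule proves both upper bounds.

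For sharpness, let $G\sim\mathrm{Bernoulli}(w)$ and $T\mid G\sim\mathcal N(0,vGI_m)$, where $v=1-1/r$. For one reading, $\|Y\|^2/m\to vG+S$. The estimator $\mathbf 1\{\|Y\|^2/m>1\}$ therefore gives

$$\limsup_mR_{\rm single}\le w\Pr(S<1/r)=wr^{-a}.$$

Given $G=1$ and $S$, Mean sees $\hat u=\|\bar Y\|^2/m\to u_0=v+S/r\in(v,1)$. Its likelihood for the total variance $u$ is proportional to $u^{-m/2}e^{-m\hat u/(2u)}$. Normalized in $u$, this inverse-gamma density concentrates at $u_0$ and vanishes uniformly outside each neighbourhood of $u_0$.

The prior densities of $u$ given $G=1$ and $G=0$ are $\rho(u-v)$ and $\rho(u)$. Both are positive and continuous at $u_0$. Consequently,

$$\widehat G\ \longrightarrow\ \frac{w\rho(S/r)}{w\rho(S/r)+(1-w)\rho(u_0)}$$

in probability. The limit tends to zero as $w\downarrow0$. By bounded convergence, $\liminf_mR_{\rm mean}\ge w(1-o(1))$ as $w\downarrow0$. The ratio therefore approaches $r^a$.

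**Part (b).** Use the uncoupled construction of Appendix B.1, with $G=H$, $k=\lfloor m/2\rfloor$ and $v=s_0/10$. The variance-ratio test with threshold $1+v/2$ gives $R_{\rm single}\le e^{-c(s_0)m}$ for large $m$.

Given $H=1$ and $S$, the first $k$ site means are independent centred Gaussians of variance $v+S/r\le0.6s_0$. Thus $\bar\Sigma\le0.8s_0k$ with probability tending to one. On that event, (8) gives $B(\bar\Sigma,S')\le-vk/11$ for every $S'\in[s_0,1]$. Mean then predicts at most $e^{-vk/11}$, so $\liminf_mR_{\rm mean}\ge1/2$. ∎
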